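# Sampling Masked Diffusion Models in Parallel Time Proportional to Information Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel-in-time sampling generates $d$ tokens from a masked diffusion model in polylogarithmically many rounds, provided that each token has bounded total influence on the others. Without such a condition, the best published general bound is $\widetilde O(\sqrt d)$ rounds. We show that smoothness can be replaced by a bound on information. The *information width* $w$ of a string is the largest pointwise mutual information between a constituent and its context, under the best bracketing of that string. We give a sampler that is exact for every distribution and, with high probability, stops after $(w+1)\,\mathrm{polylog}(d)$ rounds, where $w$ is the width of the string it outputs. Each round makes $O(d^{1+\gamma})$ denoiser calls, for any fixed $\gamma>0$. The sampler is told neither $w$ nor the bracketing, which may change from one sample to the next. Its cost is linear in $w$, so it covers sources with exponentially many hidden states, such as recurrent models with $w$ bits of memory and grammars whose nonterminals carry $w$ bits. With a learned denoiser, it reproduces a one-token-at-a-time decoder exactly in law.

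## 1 Introduction

A masked, or absorbing, diffusion model [3] generates a sequence by revealing tokens, using a network that predicts each masked token from the visible ones. Revealing one token per call is exact but takes $d$ sequential calls. Yao et al. [21] parallelize this process along time by Picard iteration, reaching polylogarithmic depth with $\widetilde O(dS)$ simultaneous calls on a vocabulary of size $S$.

Their guarantee needs a Dobrushin-type condition: changing one token changes all other predictions by $O(1)$ in total. The condition fails for the uniform distribution on two constant strings, where one token decides all the others. Some restriction is unavoidable, because arbitrary distributions require polynomially many rounds [2]. In this example, however, the influential token transmits only one bit. This suggests the following question:

*Is the parallel time of masked diffusion controlled by the amount of information that the parts of a sequence exchange?*

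### 1.1 Our contributions

We prove an upper bound of this kind for all distributions.

- We introduce **guarded merging** (Algorithm 1). It drafts spans independently and joins them, interrupting a draft when its likelihood shows that the context has changed too much. It has no parallelization error for any denoiser.
- We prove that it takes $(w+1)\,\mathrm{polylog}(d)$ rounds of $O(d^{1+\gamma})$ calls, where $w$ is the information width of its output (Theorem 4.2). No smoothness, mixing, positivity or latent-variable model is assumed.
- For a source with $N$ hidden states, rounds and calls grow only as $\log N$ (Corollary 4.3). We also show that constant width can require $\Omega(\log d/\log\log d)$ rounds (Proposition 4.4).

**Table 1.** Samplers that use a masked denoiser, at fixed accuracy.

| Method | Target | Rounds | Calls |
|---|---|---|---|
| Picard $\tau$-leaping [21] | bounded influence | $O(\log(d\log S)\log d)$ | $\widetilde O(dS)$ per round |
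| Autospeculation [1] | arbitrary | $\widetilde O(\sqrt d)$ expected | $O(d\log d)$ expected in total |
| Bisection [4, 20] | observed order-$m$ Markov | $O(m\log d)$ | one per round |
| Counterfactual probing [9] | regular hidden forests | $\widetilde O(d^{c})$, $2/3<c<1$ | $\widetilde O(d^{c})$ in total |
| **Guarded merging** | arbitrary, output of width $w$ | $(w+1)\,\mathrm{polylog}(d)$ | $O(d^{1+\gamma})$ per round |

### 1.2 Technical Overview: From Contraction to an Information Budget

Picard iteration starts from an inconsistent trajectory and needs its errors to contract. We instead keep exact partial samples. A span drafted under an old context can be reused under a new one as long as the ratio of its two likelihoods stays bounded. We interrupt it at the first token where this fails. Since the interruption depends only on revealed tokens, the masked tokens keep their conditional law.

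Some interruptions show that information has crossed the boundary of a constituent. A likelihood-ratio martingale limits how often this happens, at a cost linear in $w$. Ordinary rejection sampling across the same boundary could cost $e^{w}$.

Other interruptions occur because our spans ignore the unknown bracketing. The two halves of a random palindrome, for example, share a linear amount of information. We prove that among any $m$ spans of equal size only $O(m)$ pairs can be linked in this way. A random coloring with constantly many colors therefore separates most linked pairs. Processing the colors in turn costs a constant factor per level of recursion. We split $K$ spans into about $\sqrt K$ groups, so there are only $O(\log\log d)$ levels and the total factor is polylogarithmic.

### 1.3 Other Related Work

**Parallel sampling from conditional marginals.** Anari, Gao and Rubinstein [2] prove an $\widetilde O(d^{2/3})$ upper bound and an $\widetilde\Omega(d^{1/3})$ lower bound for arbitrary distributions. Anari et al. [1] improve the upper bound by recursive speculative rejection sampling. Their sampler is the closest predecessor of ours: it also uses the model as its own draft and verifies whole sequences. After a rejection it completes the same block, whereas ours leaves the rest of a span masked and continues elsewhere.

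**Structure-dependent schedules.** Random-order schedules have guarantees in terms of total or dual total correlation [5, 11], both of which can be linear in $d$ for a Markov chain. Feng et al. [8] show that standard masked diffusion can need linearly many steps on hidden Markov sources. Bisection [4, 20] uses short observed separators, which a source with hidden states need not have. Kawata et al. [9] discover an unknown forest on the observed tokens. Their class is incomparable with ours, and their total number of calls is sublinear.

**Borrowed ideas.** Our verification step adapts block verification [18] for speculative decoding [10]. Joining independent partial samples by reweighting is familiar from divide-and-conquer particle methods [6, 12], and the square-root recursion follows van Emde Boas [19]. Information width is a pointwise form of branch-width [15]. Mutual information was used to locate constituents by Magerman and Marcus [13]. Classical parallel algorithms for grammars [16] take the grammar as input.

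## 2 Preliminaries on Masked Diffusion Models

Throughout, $\mu$ is a distribution on $[S]^d$ with $d\ge4$, and $\log$ is the natural logarithm.

### 2.1 Denoisers and Reveal Policies

A *context* $z$ assigns tokens to some positions and leaves the others masked. We write $\mu(z)$ for the probability that $X\sim\mu$ agrees with $z$, and $z_A$ for the restriction of $z$ to $A$.

The reverse rates of absorbing diffusion are time-dependent scalar multiples of the conditionals $\mu(X_i=\cdot\mid z)$ [14]. One *call* to the denoiser returns estimates $\hat p_i(\cdot\mid z)$ of these conditionals for all masked $i$. A *round* is a batch of simultaneous calls. For an ordered list $\sigma=((i_1,a_1),\dots,(i_k,a_k))$ of new tokens, let $z\sigma$ be the extended context, and put

$$\hat p(\sigma\mid z)=\prod_{t=1}^k\hat p_{i_t}(a_t\mid z\sigma_{<t}).$$

A *policy* with *scope* $A\subseteq[d]$ draws a private random seed. It then repeatedly names a new position of $A$ and receives the token there, until it stops. Its *transcript* is the resulting list. There are two ways to run it.

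- In a *$z$-run*, each token is drawn from $\hat p$ given $z$ and the transcript so far.
- In a *run on $x$*, each token is read from the string $x$.

For a fixed seed, a policy is a decision tree. A node $\sigma$ of this tree is reached with probability $\hat p(\sigma\mid z)$ in a $z$-run, and with probability $\mu(\sigma\mid z)$ in a run on $X\sim\mu(\cdot\mid z)$.

### 2.2 Information Width

For $\mu(x)>0$ and $A\subseteq[d]$, define

$$\iota_x(A)=\log\frac{\mu(x)}{\mu(x_A)\,\mu(x_{A^c})}.$$

**Definition 2.1 (Information width).** A *bracketing* is a rooted binary tree with leaf set $[d]$. Each node is identified with its set of leaves, called a *constituent*. The bracketing has *fan-out* $f$ if every constituent is a union of at most $f$ intervals. Define

$$w_f(x)=\min_{\mathcal T\text{ of fan-out }f}\ \max_{C\in\mathcal T}\ \iota_x(C).$$

The tree may depend on $x$ and may have depth $d-1$. The root shows that $w_f\ge0$. Uniform palindromes have $w_1\le\log S$, and uniform strings of the form $uu$ have $w_2\le\log S$.

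**Proposition 2.2 (Memory bounds width).** In each of the following cases, $w_f(X)=O(\log N+f\log(d/\delta))$ with probability at least $1-\delta$.

1. We have $f=1$, and for every $i$ the matrix $\mu(x_{\le i},x_{>i})$ has rank at most $N$.
2. The string $X$ is generated together with a random bracketing of fan-out $f$ whose nodes have labels in $[N]$. Given that a set $C$ is a node with a specified label, $X_C$ and $X_{C^c}$ are independent.

The first case includes hidden Markov models, and every recurrent generator with $b$ bits of state, for which $N=2^b$. The second includes probabilistic context-free grammars in Chomsky normal form and their multiple context-free analogues [17], conditioned on length $d$. The proof is in Appendix A.1.

## 3 Parallel Sampling by Guarded Merging: Algorithm 1

**Parameters.** Fix an integer $f\ge1$ and $\gamma\in(0,1]$. From now on, implicit constants may depend polynomially on $f$. Set

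$$\ell=\lceil\log_2d\rceil+2,\qquad D=\lceil\log_2\log_2d\rceil,\qquad r=20000f^2,\qquad \Lambda=8(4r)^D,$$

$$\lambda=10^4\Lambda^2\ell,\qquad M=16\lambda^4,\qquad K_0=M^{\lceil10/\gamma\rceil}.$$

All of these are at most $(\log_2d)^{O(\gamma^{-1}\log(2f))}$.

**Guards.** Let $z\subseteq z'$ be contexts that leave the scope of a policy $P$ masked. The policy $\mathrm{Guard}(P,z,z')$ has the same scope as $P$. With probability $(1-1/M)^{M^2}\le e^{-M}$ it *misfires*: it names the first position of the scope and aborts. Otherwise it follows $P$, but aborts immediately after the first token at which its transcript $\sigma$ satisfies

$$\hat p(\sigma\mid z')>M\,\hat p(\sigma\mid z).\tag{1}$$

**Merging.** The policy $\mathrm{Merge}$ takes a reference context $z$ and a list of policies, called *items*. Their scopes have equal size, are masked in $z$, and lie each entirely to the left of the next. The scope of $\mathrm{Merge}$ is their union. Its *view* $c$ consists of $z$ and its own transcript. An item is *untouched* if no position of its scope appears in $c$.

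**Algorithm 1: Guarded merging.**

```
policy Merge(z; P_1, ..., P_K):
    c ← z                         (c grows as tokens are revealed)
    if K ≤ K_0:
        for j = 1, ..., K:  run Guard(P_j, z, c)
    else:
        g ← ⌈√K⌉
        for pass = 1, 2:
            cut the list of untouched items into consecutive groups
                of exactly g items, ignoring the remainder
            give each group an independent uniform color in [r]
            for each color that occurs, in increasing order:
                for each group G of this color:
                    Q_G ← Merge(c; (Guard(P_j, z, c)) for j in G)    (inner)
                run Merge(c; (Q_G) for G of this color)              (outer)

sampler:
    z ← the fully masked context
    while z has a masked position:                               (one phase)
        for each masked i, let P_i name i and stop
        extend z by a z-run of Merge(z; (P_i) for masked i)
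    return z
```

Every policy created here has a fresh seed and names at least one position. Consequently each item is invoked at most once, and there are at most $d$ phases.

**Parallel implementation.** The pseudocode specifies a sequential order of reveals. The next two lemmas, proved in Appendix A, generate the same law in parallel.

**Lemma 3.1 (Changing the context).** Given $M^2$ independent $z$-runs of $P$, one round produces an exact $z'$-run of $\mathrm{Guard}(P,z,z')$. It uses at most two calls per token of the supplied runs.

**Lemma 3.2 (Cost of a phase).** A phase can be sampled exactly in at most $K_0\Lambda$ rounds with at most $3d^{1+\gamma}$ calls in total.

## 4 Theoretical Guarantees

### 4.1 Assumptions

We assume nothing about $\mu$. We ask only that sequential decoding with the denoiser be accurate.

**Assumption A (Sequential accuracy).** There is $\varepsilon\le1/\lambda$ with the following property. For every context $z$ with $\mu(z)>0$ and every policy on its masked positions, the transcripts of a $z$-run and of a run on $X\sim\mu(\cdot\mid z)$ are within total variation distance $\varepsilon$.

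Exact conditionals satisfy this with $\varepsilon=0$. By the chain rule and Pinsker's inequality, it also holds if $\mathrm{KL}(\mu(X_i\mid z)\,\|\,\hat p_i(\cdot\mid z))\le2\varepsilon^2/d$ at every context of positive probability. The denoiser may behave arbitrarily on impossible contexts.

### 4.2 Progress of Guarded Merging

We group the phases into *epochs*. An epoch that begins with $n$ masked positions lasts until at most $n/2$ remain. There are at most $\ell$ epochs. The whole sampler is itself a policy, so we may run it on a true sample.

**Theorem 4.1 (Halving time).** Suppose Assumption A holds, let $\delta\in(0,1)$, and put $\theta=\log(2d/\delta)$. Run Algorithm 1 on $X\sim\mu$. With probability at least $1-\delta$, every epoch has

$$O\big(\Lambda\ell^3\,(w_f(X)+\ell\theta)\big)$$

phases.

A single phase can make very little progress. The theorem says that such phases cannot persist without using up the information available across constituent boundaries. Appendix B gives the proof.

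### 4.3 Total Complexity of Algorithm 1

**Theorem 4.2 (Complexity of guarded merging).** There is $C=O(\gamma^{-1}\log(2f))$ such that, for every distribution $\mu$ on $[S]^d$, the output $\hat X$ of Algorithm 1 satisfies the following.

1. For every denoiser, $\hat X$ has exactly the law of a decoder that reveals one token at a time, in an adaptive order, drawing each from $\hat p$ given all earlier tokens. Each round has at most $3d^{1+\gamma}$ calls.
2. Under Assumption A, $\mathrm{TV}(\mathrm{Law}(\hat X),\mu)\le\varepsilon$.
3. Under Assumption A, for every $\delta\in(0,1)$, with probability at least $1-\delta-\varepsilon$ we have $\mu(\hat X)>0$ and the number of rounds is at most
$$\big(w_f(\hat X)+\log(2/\delta)\big)(\log_2d)^C.$$

Combining the theorem with Proposition 2.2 gives the next statement.

**Corollary 4.3 (Sources with bounded memory).** For fixed $f$ and $\gamma$, and with exact conditionals, every distribution in Proposition 2.2 is sampled exactly. With probability at least $1-\delta$, this takes $\log(2N/\delta)\,\mathrm{polylog}(d)$ rounds of $O(d^{1+\gamma})$ calls.

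Access to arbitrary contexts is essential. With prefix conditionals alone, even an unknown fixed string, which has width zero, requires $\widetilde\Omega(d)$ rounds of polynomially many calls [2].

Some polynomial dependence on $w$ is also necessary. The hard distributions of [2] are uniform on affine subspaces of $\{0,1\}^d$, so they have width $O(d)$, and they require $\widetilde\Omega(d^{1/3})$ rounds. Finally, the dependence on $d$ cannot be removed.

**Proposition 4.4 (Lower bound at constant width).** Suppose a sampler makes at most $Q$ calls per round to exact conditionals, with uniform answers on impossible contexts. Suppose its total variation error is below $1/4$ for every distribution on $\{0,1\}^d$ with $w_1\le\log4$ on its support. Then its worst-case number of rounds is at least

$$\left\lfloor\frac{\log d}{\log\big(2\lceil\log_2(12Qd^3)\rceil\big)}\right\rfloor.$$

Theorem 4.2 and Proposition 4.4 are proved in Appendix C.

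## 5 Discussion and Conclusion

Masked diffusion can be parallelized without loss whenever its samples admit bracketings with little information across constituent boundaries. This remains true when individual tokens have global influence and the bracketings are unknown.

The result is asymptotic. The exponent $C$ in our proof is very large, and we make no claim of a practical speedup. Assumption A is stronger than a bound on average training loss, and we have not measured the width of natural text. Two theoretical questions remain open. One is whether $w$ can be replaced by $\sqrt w$, which would also recover the general bound of [1]. The other is whether the restriction on fan-out can be dropped.

## A Proofs of results in Sections 2 and 3

We repeatedly use the fact that at most $(d+1)^{2j}$ subsets of $[d]$ are unions of at most $j$ intervals.

### A.1 Proof of Proposition 2.2

*Case 1.* Use the bracketing whose nodes are the prefixes and the singletons. Across a prefix, the probability matrix has rank at most $N$. Across a singleton $\{i\}$ it has rank at most $N^2$: for each value of $x_i$, the function $\mu(\cdot,x_i,\cdot)$ lies in the tensor product of the column space at cut $i-1$ and the row space at cut $i$.

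For any $A$, the matrix $\mu(x)/\sqrt{\mu(x_A)\mu(x_{A^c})}$ has operator norm at most one, by Cauchy–Schwarz. Its squared Frobenius norm equals $\mathbb E e^{\iota_X(A)}$, which is therefore at most its rank. Markov's inequality and a union bound over fewer than $2d$ nodes give $w_1(X)\le\log(2dN^2/\delta)$ with probability at least $1-\delta$.

*Case 2.* There are at most $N'=N(d+1)^{2f}$ events $E$ of the form "$C$ is a node with label $y$". Put $\eta=\delta/(2N')$. With probability at least $1-\delta$, every such event that occurs satisfies both $\mathbb P(E)\ge\eta$ and $\mathbb P(E\mid X)\ge\eta$. Conditional independence gives

$$\mu(x)\,\mathbb P(E\mid x)=\frac{\mathbb P(x_C,E)\,\mathbb P(x_{C^c},E)}{\mathbb P(E)}\le\frac{\mu(x_C)\mu(x_{C^c})}{\mathbb P(E)}.$$

Hence every node has $\iota_X(C)\le2\log(1/\eta)$. ∎

### A.2 Proof of Lemma 3.1

Consider one supplied run and condition on its seed. On the resulting decision tree, put $p(\sigma)=\hat p(\sigma\mid z)$ and $q(\sigma)=\hat p(\sigma\mid z')$. Call a node *safe* if $q\le Mp$ at that node and at all its ancestors. For a safe node $\sigma$, define

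$$u(\sigma)=p(\sigma)-\frac{q(\sigma)}M\ge0,\qquad
\xi(\sigma)=\begin{cases}q(\sigma)&\text{if }\sigma\text{ is a leaf},\\ \sum_{\text{unsafe children }\sigma'}q(\sigma')&\text{otherwise}.\end{cases}$$

Thus $\xi$ is the law of the last safe node of a $z'$-run, and $\sum_\sigma\xi(\sigma)=1$.

At every safe node of the supplied run, toss an independent coin with success probability $\xi/(\xi+Mu)$, where $0/0=0$. Select the deepest node whose coin succeeds, if there is one. If the selected node is a leaf, output it. Otherwise output one of its unsafe children, chosen proportionally to $q$. All the required numbers come from calls at $z\sigma$ and $z'\sigma$ for the proper prefixes $\sigma$ of the run. These calls fit in one round.

We claim that, for safe $\sigma$, the probability that the run visits $\sigma$ and no coin succeeds at or below $\sigma$ is $u(\sigma)$. We argue upward from the leaves. For an internal node, the probability of a visit with no success strictly below it is

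$$\sum_{\text{safe children}}u(\sigma')+\sum_{\text{unsafe children}}p(\sigma')
=p(\sigma)-\frac{q(\sigma)-\xi(\sigma)}M=u(\sigma)+\frac{\xi(\sigma)}M.$$

For a leaf this probability is $p(\sigma)$, which has the same form. The coin at $\sigma$ removes exactly $\xi(\sigma)/M$, which proves the claim.

It follows that $\sigma$ is selected with probability $\xi(\sigma)/M$. So the trial succeeds with probability $1/M$ for every seed. Given success, its output is a $z'$-run of $P$ stopped according to (1).

Perform all $M^2$ trials together and use the first success. If none succeeds, draw the first position of the scope from $\hat p(\cdot\mid z')$, which has already been computed. This happens with exactly the misfire probability. ∎

### A.3 Proof of Lemma 3.2

We prove the following by induction on $j$. If $K\le K_0^{2^j}$, then a $z$-run of $\mathrm{Merge}(z;P_1,\dots,P_K)$ can be generated from $b_j$ independent $z$-runs of each item, in $T_j$ rounds, with at most $2b_j$ calls per position of its scope. Here

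$$b_0=M^2,\quad T_0=K_0,\qquad b_j=6M^2b_{j-1}^2,\quad T_j=2r(1+2T_{j-1}).$$

An item is invoked at most once, and its seed is not read earlier. We may therefore use fresh runs at every step.

For $K\le K_0$, apply Lemma 3.1 to each item in turn. Otherwise, every inner and outer policy has at most $K_0^{2^{j-1}}$ items. Write $b=b_{j-1}$, and process a color with current view $c$ in three steps.

1. For each item in a group of this color, turn $M^2b^2$ unused $z$-runs into $b^2$ independent $c$-runs of its guard.
2. For all groups simultaneously, turn these into $b$ independent $c$-runs of $Q_G$.
3. Turn those into one $c$-run of the outer policy.

The steps take $1+2T_{j-1}$ rounds. They use at most $2M^2b^2+2b^2+2b\le b_j$ calls per participating position. Each item participates at most once per pass, which completes the induction.

If $d\le K_0$, a phase just reveals the positions in order, and we implement it directly. Otherwise let $j\le D$ be minimal with $d\le K_0^{2^j}$. Then

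$$b_j\le(6M^4)^{2^j}\le(M^{10})^{2^{j-1}}\le d^\gamma,\qquad T_j+1\le(K_0+1)(4r)^D\le K_0\Lambda.$$

One initial call supplies all the runs of the single-position policies. ∎

## B Proofs of results in Section 4.2

Throughout this appendix the sampler runs on $X\sim\mu$. Put $w=w_f(X)$, and fix an optimal bracketing $\mathcal T$ as a function of $X$. The *hull* of a policy or group is the smallest interval containing its scope.

We use the maximal inequality for nonnegative supermartingales [7]. In particular, if $Z_1,Z_2,\dots\in[0,1]$ are adapted and have conditional means at most $q$, then $\exp(\sum_{j\le R}Z_j-2qR)$ is a supermartingale. Hence, with probability at least $1-e^{-t}$,

$$\sum_{j\le R}Z_j\le2qR+t\quad\text{for all }R.\tag{2}$$

### B.1 The recursion within a phase

Fix $X$, the seeds, and a phase that starts at context $z_0$ and ends at $z_1$. We define a tree of *instances* of $\mathrm{Merge}$. The root is the policy of the phase. The children of an instance are the inner and outer policies that it creates when it is run on $X$ to its end, whether or not the phase executes it that far. The tree has depth at most $D$.

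For a given pass and color there is at most one outer child, and the inner children have disjoint hulls. So an instance whose hull contains a fixed position $i$ is identified by a word of length at most $D$ over

$$\{1,2\}\times[r]\times\{\text{inner},\text{outer}\}.$$

There are at most $2(4r)^D=\Lambda/4$ such words. Every group corresponds to an instance, and an instance creates at most one guard per item and pass. Therefore

$$\text{each position lies in the hulls of at most }\tfrac\Lambda4\text{ instances, }\tfrac\Lambda4\text{ groups and }\tfrac\Lambda2\text{ guards.}\tag{3}$$

We next define auxiliary policies, called the *probes at $i$*. A probe is indexed by a word, a pass, and one of two types, so there are at most $\Lambda$ of them. Starting from $z_0$, it follows the word: it runs the current instance until the designated child is created, and then switches to that child. In the last instance, let $z$ be the reference context and $P$ the item whose hull contains $i$.

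- A probe of the first type runs $P$ immediately.
- A probe of the second type runs the instance until it creates $\mathrm{Guard}(P,z,z')$ in the designated pass, and then runs $P$.

The base case counts as pass 1. A probe stops if a designated object does not exist. Its *views* are the contexts formed by $z_0$ and a prefix of its transcript.

Suppose the phase executes a guard $\mathrm{Guard}(P,z,z')$ whose hull contains $i$, and that this guard follows $P$ to a transcript $\sigma$. By construction:

$$z,\ z\sigma\text{ are views of one probe at }i;\quad z',\ z'\sigma\text{ are views of another;}\quad\text{all four are contained in }z_1.\tag{4}$$

The containment holds because a guard is executed only within the run of the instance that created it, and likewise for each ancestor of that instance.

### B.2 Pieces and isolated groups

Let $Y\subseteq[d]$ be a nonempty set of *marks*. For a position $i$, take the smallest constituent that contains $i$ and meets $Y$, and let $\mathrm{tr}(i)$ be its intersection with $Y$. The *$Y$-pieces* are the level sets of $\mathrm{tr}$. They partition $[d]$.

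**Lemma B.1 (Pieces).** There are fewer than $2|Y|$ pieces. Each is a constituent or the difference of two constituents, is a union of at most $2f$ intervals, and contains at most one mark. Moreover, among any $m$ disjoint intervals that each contain a mark, at most $20f^2m$ pairs meet a common piece.

*Proof.* The nonempty sets $C\cap Y$ with $C\in\mathcal T$ form a laminar family, which has fewer than $2|Y|$ members. The constituents with a given intersection form a chain, with top $C^+$ and bottom $C^-$. If the intersection is a single mark, the corresponding piece is $C^+$. Otherwise both children of $C^-$ contain marks, and the piece is $C^+\setminus C^-$. This proves the first assertions.

Choose one mark in each of the $m$ intervals, and call the resulting set $Y'$. The value of $\mathrm{tr}(i)$ for $Y'$ is the smallest nonempty set $B\cap Y'$, where $B$ ranges over the members of the laminar family that contain $\mathrm{tr}(i)$. It is thus determined by $\mathrm{tr}(i)$, so every $Y$-piece lies inside a $Y'$-piece.

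A $Y'$-piece contains at most one of the $m$ intervals entirely. Each of its at most $2f$ component intervals partially overlaps at most two more. Hence the number of pairs is at most $2m\binom{4f+1}2\le20f^2m$. ∎

Fix an epoch whose initial masked set is $W$, and put $n=|W|$. Rank the elements of $W$ from left to right. For a power of two $V\le n$, let $Y_V$ consist of the elements whose rank is divisible by $V$.

The *scale* of a group is the largest power of two $V$ that does not exceed the size of its scope. Its hull then contains a mark of $Y_V$. The group is *isolated* if no $Y_V$-piece meets both its scope and the scope of another group of the same instance, pass and color.

The *own guards* of a group $G$ are those of the form $\mathrm{Guard}(Q_G,\cdot,\cdot)$, $\mathrm{Guard}(\mathrm{Guard}(Q_G,\cdot,\cdot),\cdot,\cdot)$, and so on. We attribute two kinds of *fault* to an instance with $K$ items of scope size $v$.

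- A *crowded pass* has more than $K/(100g)$ groups that are not isolated. Its weight is $Kv$.
- A *lost group* is an isolated group, formed by this instance, that is aborted during the phase by one of its own guards. Its weight is $gv$.

An instance is *completed* if the phase runs it to its end and no guard enclosing it aborts during that run.

**Lemma B.2 (Progress).** A completed instance leaves at most $K/10+F/v$ items untouched, where $F$ is the total weight of the faults in it and its descendants.

*Proof.* We use induction on the recursion. The base case touches every item. Otherwise, consider a pass that starts with $K'$ untouched items and forms $m\le K'/g$ groups. Its outer children are completed. An item can remain untouched only in the following ways. In each count we omit the fault weights, which are added at the end.

1. It belongs to no group. There are fewer than $g\le K/100$ such items.
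2. Its group is left untouched by an outer child. By induction this concerns at most $K'/10$ items.
3. Its group is not isolated. Unless the pass is crowded, this concerns at most $K/100$ items.
4. Its group is lost, which is a fault.
5. Its group is interrupted because a larger group, formed in the subtree of an outer child, is aborted by an own guard. Each larger group is run at most once, so it interrupts at most one of our groups. It contains at least $\sqrt{K_0}$ of our groups, so by (3) there are at most $\Lambda m/\sqrt{K_0}\le m/1000$ larger groups. This case concerns at most $K'/1000$ items.
6. Its group is completed and leaves it untouched. By induction this concerns at most $K'/10$ items.

So at most $0.201K'+0.02K+F'/v$ items remain, where $F'$ is the fault weight of this pass and of the subtrees of its children. After two passes, at most $0.065K+F/v$ remain. ∎

**Lemma B.3 (Random faults).** Let $R$ be the number of phases in the epoch. With probability at least $1-e^{-t}$, crowded passes and groups lost to misfires have total weight at most $nR/100+n\Lambda t$.

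*Proof.* Condition on $X$ and the earlier phases. The groups of a pass are determined before its colors are read. By Lemma B.1, at most $20f^2K/g$ pairs of groups meet a common piece. Let $Z$ count those pairs whose two groups receive the same color. The indicators are pairwise independent, so $\mathrm{Var}\,Z\le\mathbb EZ\le K/(1000g)$. A crowded pass has $Z>K/(200g)$. By Chebyshev's inequality, its probability is at most $62.5\,g/K\le125/\sqrt{K_0}$.

Give every guard a weight equal to the size of its scope. By (3), all passes and guards of one phase have total weight at most $n\Lambda$. The expected weight of those that are crowded or misfire is at most

$$n\Lambda\big(125/\sqrt{K_0}+e^{-M}\big)\le n/200.$$

Divide by $n\Lambda$ and apply (2). ∎

It remains to bound the groups lost through the likelihood test (1).

### B.3 The information budget

A *$k$-system* $\mathcal U$ consists of $k\ge1$ disjoint nonempty sets $U_1,\dots,U_k$, each a union of at most $2f$ intervals. Let $U_0$ be the complement of their union, and define

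$$L_{\mathcal U}(c)=\frac{\mu(c)}{\prod_{j=0}^k\mu(c_{U_j})}.$$

The denominator is the probability of $c$ under a fixed product distribution. Hence, for fixed $\mathcal U$, the quantity $1/L_{\mathcal U}$ is a nonnegative supermartingale along any policy run on $X$. We drop the subscript when it is clear.

For a view $c=z_0\tau$ of a probe, put $\rho(c)=\hat p(\tau\mid z_0)/\mu(\tau\mid z_0)$. Call a phase *$(i,\mathcal U)$-active* if some view $c\subseteq z_1$ of some probe at $i$ satisfies

$$L(c)/L(z_0)\notin[1/\lambda,\lambda]\qquad\text{or}\qquad\rho(c)\notin[1/2,2].$$

**Lemma B.4 (Few active phases).** With probability at least $1-\delta/3$, the following holds for all positions $i$, all $k$-systems $\mathcal U$, and all epochs. If the epoch has $R$ phases, then at most

$$\frac{12\Lambda}\lambda R+10\log L_{\mathcal U}(X)+O(k\theta)$$

of them are $(i,\mathcal U)$-active.

*Proof.* Fix $i$, $\mathcal U$ and the index of the epoch. Call a phase *doubling* if $L(z_1)\ge2L(z_0)$.

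*Doubling phases.* The ratio $y=L(z_0)/L(z_1)$ has conditional mean at most one given the earlier phases. For all $y\ge0$,

$$\sqrt y\,\exp\big(\tfrac1{20}\mathbf 1\{y\le1/2\}\big)\le\frac{1+y}2.$$

Indeed, $(1+y)/(2\sqrt y)$ is always at least one, and it exceeds $1.06>e^{1/20}$ when $y\le1/2$. Multiply over all phases of the sampler. If $H$ is the number of doubling phases, we obtain $\mathbb E[L(X)^{-1/2}e^{H/20}]\le1$. So with probability at least $1-e^{-t}$,

$$H\le10\log L(X)+20t.$$

*Other phases.* Condition on the earlier phases and on the seeds of the current one. Then $X\sim\mu(\cdot\mid z_0)$. Fix one probe, and consider three events.

- Some view has $L(c)<L(z_0)/\lambda$. By the maximal inequality, this has probability at most $1/\lambda$.
- Some view contained in $z_1$ has $L(c)>\lambda L(z_0)$, and the phase is not doubling. Stop the probe at its first view $c$ with $L(c)>\lambda L(z_0)$. Then run the actual phase from its beginning, reusing tokens already known. This is a policy that ends at $c\cup z_1$. On the event in question, $c\cup z_1=z_1$ and $L(c)/L(z_1)>\lambda/2$. By the supermartingale property, the event has probability at most $2/\lambda$.
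- The ratio $\rho$ leaves $[1/2,2]$. Stop the probe at the first exit. An upward exit is at least twice as likely in a $z_0$-run as in the run on $X$, so Assumption A bounds its probability by $\varepsilon$. A downward exit is at most half as likely in a $z_0$-run, so its probability is at most $2\varepsilon$.

Since $\varepsilon\le1/\lambda$, the phase is active and not doubling with conditional probability at most $6\Lambda/\lambda$. By (2), with probability at least $1-e^{-t}$ the epoch has at most $12\Lambda R/\lambda+t$ such phases.

For each $k$, there are at most $d\ell(d+1)^{4fk}$ choices of position, epoch and $k$-system. Take $t$ to be a sufficiently large multiple of $k\theta$ and sum the failure probabilities. ∎

The union bound lets us apply the lemma to systems chosen from the bracketing of $X$.

**Lemma B.5 (Size of the budget).** With probability at least $1-\delta/3$, every $k$-system consisting of pieces of $\mathcal T$ satisfies

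$$\log L_{\mathcal U}(X)\le O\big(k\ell(w+\ell\theta)\big).$$

*Proof.* Put $h(A)=-\log\mu(X_A)$, so that $\iota_X(A)=h(A)+h(A^c)-h([d])$. For fixed sets $A$ and $B$, direct summation gives

$$\mathbb E\,\frac{\mu(X_A)\mu(X_B)}{\mu(X_{A\cup B})\mu(X_{A\cap B})}\le1.$$

By Markov's inequality and a union bound, with probability at least $1-\delta/3$,

$$h(A\cup B)+h(A\cap B)\le h(A)+h(B)+O(j\theta)\tag{5}$$

for all $j\ge1$ and all $A,B$ that are unions of at most $j$ intervals. We work on this event.

Applying (5) to a set and its complement gives $\iota_X\ge-O(j\theta)$. Applying it to $(A,B)$ and to $(A^c,B^c)$ then gives

$$\max\{\iota_X(A\cup B),\iota_X(A\cap B)\}\le\iota_X(A)+\iota_X(B)+O(j\theta).\tag{6}$$

For disjoint $A$ and $B$, applying it to $(A\cup B,A^c)$ gives

$$h(A)+h(B)-h(A\cup B)\le\iota_X(A)+O(j\theta).\tag{7}$$

Since $\iota_X(A)=\iota_X(A^c)$, inequality (6) shows that each piece has $\iota_X\le2w+O(\theta)$. Combine $j$ pieces along a balanced binary tree. By (6), each level adds $O(j\theta)$, so their union has $\iota_X\le O(j(w+\ell\theta))$.

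Now combine $U_1,\dots,U_k$ along a balanced binary tree and apply (7) at each node. Each of the at most $\ell$ levels contributes $O(k(w+\ell\theta))$ to $\sum_{j\ge1}h(U_j)-h(U_0^c)$. Adding $\iota_X(U_0^c)$ to this quantity gives $\log L_{\mathcal U}(X)$. ∎

### B.4 Proof of Theorem 4.1

Apply Lemma B.3 to every epoch with $t=\log(3\ell/\delta)$, and intersect with the events of Lemmas B.4 and B.5. The intersection has probability at least $1-\delta$. Fix an epoch with $R$ phases.

A *window* is a nonempty subset of $W$ given by a dyadic block of ranks, of nominal length less than $2n$. Assign each group to the shortest window containing its scope. The scope meets both halves of that window. Therefore the hull of the group contains the last position of the left half, which we call the *anchor* $i_J$ of the window $J$. A group of scale $V$ is assigned to a window of length at least $V$, and there are at most $4n/V$ such windows.

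Let $\mathcal U(J,V)$ be the system of $Y_V$-pieces that meet $J$, and let $k(J,V)$ be their number. Altogether the $Y_V$-pieces consist of at most $4fn/V$ intervals. For windows of one length, the number of intersecting interval–window pairs is at most the number of intervals plus the number of windows. Summing over lengths at least $V$ gives

$$\sum_Jk(J,V)=O(\ell n/V).\tag{8}$$

**Claim.** If a group of scale $V$ with window $J$ is lost through test (1), then the phase is $(i_J,\mathcal U(J,V))$-active.

To prove this, let $\mathrm{Guard}(P,z,z')$ be the own guard that aborts, and let $\sigma$ be its transcript. The items of the instance that created this guard are, up to guards, groups of the same instance, pass and color as the lost group. So $z'\setminus z$ lies in the scopes of other such groups. By isolation, no piece meets both $\sigma$ and $z'\setminus z$. Also, $\sigma$ avoids $U_0$. The product distribution defining $L$ therefore gives $\sigma$ the same conditional probability under $z$ and under $z'$. Thus

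$$\frac{\hat p(\sigma\mid z')}{\hat p(\sigma\mid z)}
=\frac{\rho(z'\sigma)\,\rho(z)}{\rho(z')\,\rho(z\sigma)}\cdot\frac{L(z'\sigma)\,L(z)}{L(z')\,L(z\sigma)}.$$

If the phase were not active, then (4) would bound the right side by $16\lambda^4=M$. This contradicts (1) and proves the claim.

By (3), one phase has at most $\Lambda$ groups of scale $V$ with window $J$. Each has weight less than $2V$, and there are at most $\ell$ scales. By Lemmas B.4 and B.5 and by (8), the groups lost through (1) have total weight at most

$$\sum_V\sum_J2V\Lambda\Big[\frac{12\Lambda}\lambda R+O\big(k(J,V)\,\ell(w+\ell\theta)\big)\Big]
\le\frac{96\Lambda^2\ell}\lambda\,nR+O\big(n\Lambda\ell^3(w+\ell\theta)\big).$$

The first term is at most $nR/100$. Together with Lemma B.3, this bounds the total fault weight of the epoch by

$$F\le nR/50+O\big(n\Lambda\ell^3(w+\ell\theta)\big).$$

In every phase of the epoch, the root instance is completed and has more than $n/2$ items. Each item it touches is a revealed position. By Lemma B.2, the epoch reveals at least $0.45\,nR-F$ positions. It can reveal at most $n$, so $R=O(\Lambda\ell^3(w+\ell\theta))$. ∎

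## C Proofs of results in Section 4.3

### C.1 Proof of Theorem 4.2

By Lemma 3.2, the implementation generates an exact run of the sampler's policy from the fully masked context, with the stated number of calls. This proves part 1.

For each fixed seed, Assumption A places the transcript of this run within total variation distance $\varepsilon$ of the run on $X\sim\mu$. The latter outputs $X$, which proves part 2.

The output and the number of phases are functions of the seed and the transcript. So Theorem 4.1 transfers to the actual sampler with additional failure probability $\varepsilon$. There are at most $\ell$ epochs, and each phase takes at most $K_0\Lambda$ rounds. The number of rounds is therefore

$$O\big(K_0\Lambda^2\ell^4\,(w_f(\hat X)+\ell\log(2d/\delta))\big).$$

The parameter choices of Section 3 give part 3. ∎

### C.2 Proof of Proposition 4.4

Let $K=\lceil\log_2(12Qd^3)\rceil$ and $H=\lfloor\log d/\log(2K)\rfloor$. We may assume $H\ge1$. Place the first $(2K)^H$ positions at the leaves of a complete $2K$-ary tree, and fix the remaining positions to zero.

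A leaf *exports* its bit. The children of an internal node form two *sides* of $K$ consecutive children. Independently at each internal node, choose a uniformly random *check side* and a uniformly random *target bit*. The node requires the exports on its check side to sum to the target bit modulo two. It exports the sum on the other side. Let $\mu$ be uniform on the strings that satisfy all requirements.

Turn the tree into a bracketing by joining the children of each node from left to right, and then appending the fixed positions. Every constituent is an interval, and it interacts with its complement through at most two parities. Since $\mu$ is uniform on an affine subspace, $w_1\le\log4$ on its support.

A context *determines* a leaf if it reveals it. It determines an internal node if it determines all children on the export side. It *violates* a node if it determines all children on the check side and their sum is wrong. Induction on height shows that a subtree with no violation can be completed, with either export value if its root is undetermined. Hence a context is feasible exactly when it violates no node.

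All conditional marginals equal $0$, $1/2$ or $1$. So a call can be answered by at most $3d$ feasibility tests, applied to the context and its one-token extensions.

Consider a modified oracle that, in round $t$, ignores all requirements above height $t$. The tests of round $t$ are then independent of the random choices at heights $t$ and above. Fix one test and condition on the choices below height $t$.

Each node of height $t$ is both determined and unviolated with probability at most $1/2$, independently of the others. If both of its sides are determined, this follows from the random target bit. If only one is determined, it follows from the random check side. If neither is, the node is undetermined.

The modified and true answers can differ only if some node of height $t+1$ has a whole side that is determined and unviolated. This has probability at most $d\,2^{-K}$. Over fewer than $H\le d$ rounds, the two oracles therefore agree except with probability at most $3Qd^3\,2^{-K}\le1/4$.

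Under the modified oracle, the output is independent of the root's target bit, so it satisfies the root's requirement with probability $1/2$. Under the true oracle, it thus lies outside the support with probability at least $1/4$, averaged over the construction. Some instance has total variation error at least $1/4$. ∎
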